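\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Convergence of the Kramers--Moyal expansion]{Taylor Expansion of the Non-local Integral in Partial Integro-Differential Equations: A Geometric Criterion for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Taylor expansion replaces the non-local integral of a partial integro-differential equation (PIDE) by derivatives at a single point. The FBSJNN method of Ye and Wang keeps the first term, and the full series is the Kramers--Moyal expansion. We determine when the solutions of the truncated equations converge as the order $k$ tends to infinity through the parabolic orders $k\equiv2\pmod4$. Suppose that the jumps fill a symmetric convex body, scaled by a state-dependent amplitude. Then convergence in $C([0,T];L^2)$ holds for all smooth positive state-dependent intensities and all square-integrable data if and only if the amplitude is constant and the body is strictly convex. Neither analyticity, small jumps nor diffusion is needed, and the error on $H^s$ is $O(k^{-s})$. For an arbitrary bounded set of jumps, the expansion converges when the intensity varies slowly. For proportional jumps it diverges at every positive time, for every non-zero compactly supported datum. One additional local term restores convergence for bounded state-dependent jumps and for drivers that depend on the non-local integral.
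\end{abstract}

\maketitle

\section{Introduction}

This paper asks whether the non-local integral in a Partial Integro-Differential Equation (PIDE) can be replaced by its Taylor expansion. The replacement is attractive for deep learning solvers, because automatic differentiation supplies derivatives at a point, whereas the integral requires the network at many points.

Existing solvers learn the integral with additional network outputs (see, e.g., \cite{Castro,Lu}), sample it one jump at a time \cite{INEUS}, or replace small jumps by a diffusion (see, e.g., \cite{BF}). The Forward-Backward Stochastic Jump Neural Network (FBSJNN) of Ye and Wang \cite{YW}, which builds on Raissi \cite{Raissi}, expands the integrand to first order and discards the remainder. That remainder does not shrink with the time step; Section \ref{ex:first} gives a wrong function with zero loss. This error is separate from the time-stepping bias identified by Park and Tu \cite{PT}. The natural remedy is to keep more terms.

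Keeping all terms gives the expansion of Kramers \cite{Kramers} and Moyal \cite{Moyal}. Pawula \cite{Pawula} showed that no truncation beyond order two preserves positivity, so probabilistic arguments are unavailable. Risken and Vollmer \cite{RV1,RV2} nevertheless found higher truncations that improve on the diffusion approximation of the Poisson process. In such translation-invariant cases the truncated equations can be solved by the Fourier transform. For state-dependent jumps, the classical theory fixes the order and lets the jump size tend to zero \cite{vK,Kurtz}. We know of no earlier theorem that fixes state-dependent jumps and lets the order tend to infinity. In that limit the Taylor series of the solution need not converge at all, and the usual parabolic estimates have constants that depend on the order.

We prove that the solutions of the truncated equations can converge nonetheless, and that the geometry of the longest jumps decides whether they do. If the jumps fill a disc, the expansion converges for every smooth positive intensity, however rapidly it varies. If they fill a square, it diverges for a suitable real-analytic intensity. If the radius of the disc depends on the state, however weakly, it diverges for every intensity. Theorem \ref{thm:main} is the general criterion.

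The convergence proof factors the Taylor remainder into a non-negative Fourier multiplier and an operator that is bounded uniformly in the order. Strict convexity makes the latter accretive. The general tools are classical: a wave-packet proof of G\aa rding's inequality in the manner of C\'ordoba and Fefferman \cite{CF}, approximate eigenfunctions as in Davies \cite{Davies}, and Tadmor's super-viscosity \cite{Tadmor}.

The paper is arranged as follows. Section \ref{sec:setup} introduces the truncated equations and states the criterion. Section \ref{sec:analysis} proves convergence, divergence and a stabilization result. Section \ref{sec:examples} works out examples.

\section{Taylor expansion of the non-local integral}\label{sec:setup}

In this section we describe the PIDE, its truncations and the main result. The assumptions (A1)--(A5) are listed in Section \ref{sec:prelim}.

\subsection{PIDEs}
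After time is reversed, the terminal condition becomes an initial condition. We consider, on $[0,T]\times\R^d$,
\begin{equation}\label{eq:pide}
\partial_tu=Au+Ju+f(t,x,u,\sigma^\top\nabla u),\qquad u(0)=g,
\end{equation}
where $A=\frac12\mathrm{Tr}(\sigma\sigma^\top\nabla^2)$ and
\[
Ju(x)=\int_E\big[u(x+\beta(x,z))-u(x)\big]\,a(x,z)\,\lambda(dz).
\]
We call $a$ the intensity. Variable local coefficients, and drivers that also depend on $Ju$, are treated in Section \ref{sec:stab}.

\subsection{Truncated equations}
The Taylor polynomial of order $k$ gives the differential operator
\[
J_ku(x)=\sum_{j=1}^k\frac1{j!}\int_E\nabla^ju(x)\big[\beta(x,z)^{\otimes j}\big]\,a(x,z)\,\lambda(dz).
\]
We write $T_k=J-J_k$ for the remainder and put $L_k=A+J_k$. The truncated equation is
\begin{equation}\label{eq:trunc}
\partial_tu_k=L_ku_k+f(t,x,u_k,\sigma^\top\nabla u_k),\qquad u_k(0)=g.
\end{equation}
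The leading symbol of $J_k$ is $\frac{i^k}{k!}\int(\beta\cdot\xi)^ka\,d\lambda$. It is positive when $4$ divides $k$, and \eqref{eq:trunc} is then ill-posed. It is imaginary for odd $k$. \emph{Except in Sections \ref{sec:stab}, \ref{ex:first} and \ref{ex:rate}, we therefore take $k\equiv2\pmod4$.} Standard elliptic theory then applies for each fixed $k$.

\begin{lemma}[{\cite[Chapter 3]{Lunardi}}]
Under \textnormal{(A1)--(A4)}, the operator $L_k$ with domain $H^k(\R^d)$ generates an analytic semigroup $S_k(t)$ on $L^2(\R^d)$.
\end{lemma}

The adjoint $S_k(t)^*$ solves the truncated forward Kramers--Moyal equation for densities.

\subsection{The criterion}
A convex body is strictly convex if its boundary contains no line segment.

\begin{theorem}[Convergence criterion]\label{thm:main}
Assume \textnormal{(A1)}. Let $\lambda$ be Lebesgue measure on a convex body $K=-K$, and let $\beta(x,z)=\gamma(x)z$, where $\gamma\in C^1$ is positive and $\gamma$, $1/\gamma$, $\nabla\gamma$ are bounded. The following are equivalent.
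\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every intensity satisfying \textnormal{(A3)} and every $g\in L^2$, the sequence $S_k(\cdot)g$ converges in $C([0,T];L^2)$.
\item The same holds for $S_k(\cdot)^*g$.
\item The amplitude $\gamma$ is constant and $K$ is strictly convex.
\end{enumerate}
When they hold, the solutions of \eqref{eq:trunc} converge in $C([0,T];L^2)$ to the solution of \eqref{eq:pide}, for every driver satisfying \textnormal{(A5)}.
\end{theorem}

\begin{remark}
The separate parts are more general. Theorem \ref{thm:conv} allows any compactly supported $\lambda$, including discrete and non-symmetric measures. Theorem \ref{thm:amp} allows a general jump coefficient $\beta$.
\end{remark}

\section{Consistency analysis}\label{sec:analysis}

In this section we prove Theorem \ref{thm:main} and then show how to stabilize the expansion.

\subsection{Preliminaries}\label{sec:prelim}
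We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2=L^2(\R^d)$, and $D=-i\nabla$. Linear operators are extended to complex functions. Constants $C$ never depend on $k$. The assumptions are:

\begin{enumerate}[label=(A\arabic*)]
\item The matrix $\sigma$ is constant. It may be singular or zero.
\item The measure $\lambda$ is finite, and its support $E\subset\R^d$ is compact and spans $\R^d$.
\item For some open $U\supset E$, the function $a$ is bounded and uniformly continuous on $\R^d\times U$, has bounded continuous $z$-derivatives up to order $d+1$, and satisfies $a\ge a_0>0$.
\item The functions $\beta$ and $\nabla_x\beta$ are bounded and continuous on $\R^d\times E$, and $\int|\beta(x,z)\cdot\xi|^2\lambda(dz)\ge c|\xi|^2$ for some $c>0$.
\item The driver $f$ is measurable and uniformly Lipschitz in its arguments after $(t,x)$, and $\sup_t\|f(t,\cdot,0,\dots,0)\|<\infty$.
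\end{enumerate}

Let $K$ be the convex hull of $E\cup(-E)$, and let $h(\xi)=\max_{z\in K}z\cdot\xi$, which is a norm. Let $\ell$ be the supremum of the diameters of the faces $\{z\in K:z\cdot\omega=1\}$, where $h(\omega)=1$. Thus $K$ is strictly convex exactly when $\ell=0$. Put
\[
R_k(s)=e^{is}-\sum_{j=0}^k\frac{(is)^j}{j!},\qquad \rho_k(\xi)=\frac1{k!}\int_E(z\cdot\xi)^k\lambda(dz)\ge0 .
\]
Let $P_k$ be the Fourier projection onto $\{h(\xi)\le k/4\}$. Since $k!\ge(k/e)^k$,
\begin{equation}\label{eq:low}
\|P_k\rho_k(D)\|\le\epsilon_k:=\lambda(E)(e/4)^k .
\end{equation}

We use two standard facts about semigroups.

\begin{lemma}[{\cite[Section 2.1]{Lunardi}, \cite[Section 3.4]{Pazy}}]\label{lem:semi}
Let $L$ be closed and densely defined, with $\|(\mu-L)^{-1}\|\le C_0/|\mu|$ for $\Re\mu\ge\mu_0>0$. Then $\|e^{tL}\|+t\|Le^{tL}\|\le C$ on $(0,T]$, where $C$ depends only on $C_0,\mu_0,T$. If a sequence of operators obeys the same bound and its resolvents converge strongly to those of $L$, then its semigroups converge strongly to $e^{tL}$, uniformly on $[0,T]$.
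\end{lemma}

The next lemma compares the remainder with the last term kept, at all frequencies at once.

\begin{lemma}[Shape of the remainder]\label{lem:rem}
For real $s$ we have $R_k(s)=\frac{s^k}{k!}Q_k(s/k)$, where $|Q_k|\le2$, $\Re Q_k\ge0$ and $Q_k(-\tau)=\overline{Q_k(\tau)}$. Uniformly on $\R$,
\[
Q_k(\tau)\to Q(\tau)=\frac{\tau}{\tau+i},\qquad\text{and}\qquad \Re Q(\tau)=\frac{\tau^2}{1+\tau^2}.
\]
Moreover $|R_k'(s)|\le s^k/k!$.
\end{lemma}

\begin{proof}
Taylor's formula of order $k-1$ gives
\[
R_k(s)=\frac{(is)^k}{k!}\Big(k\int_0^1(1-r)^{k-1}e^{isr}dr-1\Big).
\]
Since $i^k=-1$, we have $Q_k(\tau)=1-\int_0^k(1-r/k)^{k-1}e^{i\tau r}dr$. The weight is a probability density that tends to $e^{-r}$ pointwise, hence in $L^1$. The claims on $Q_k$ follow. Finally, $-iR_k'$ is the Taylor remainder of $e^{is}$ of order $k-1$.
\end{proof}

For $\xi\ne0$, define a probability measure and a complex measure on $E$ by
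\[
\nu_{k,\xi}(dz)=\frac{(z\cdot\xi)^k\lambda(dz)}{k!\,\rho_k(\xi)},\qquad
\Pi_{k,\xi}(dz)=Q_k(z\cdot\xi/k)\,\nu_{k,\xi}(dz).
\]
Then $R_k(z\cdot\xi)\lambda(dz)=\rho_k(\xi)\Pi_{k,\xi}(dz)$. The geometry of $K$ enters through the variation of $\Pi_{k,\xi}$ with $\xi$.

\begin{lemma}[Slow variation]\label{lem:slow}
Assume \textnormal{(A2)} and \textnormal{(A3)}. For large $k$,
\begin{equation}\label{eq:pos}
\Re\int_E a(x,z)\,\Pi_{k,\xi}(dz)\ge a_0/200\qquad\text{for all $x$ and all $\xi$ with } h(\xi)\ge k/5 .
\end{equation}
For $N>0$, let $\Delta_k(N)$ be the supremum of the total variation norm of $\Pi_{k,\xi+\eta}-\Pi_{k,\xi}$ over $h(\xi)\ge k/5$ and $|\eta|\le N$. Then
\begin{equation}\label{eq:slow}
\limsup_{k\to\infty}\Delta_k(N)\le2(e^{5N\ell}-1).
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega=\xi/h(\xi)$ and $G_\delta=\{z\in E:|z\cdot\omega|\ge1-\delta\}$, where $0<\delta\le1/2$. The function $\omega\mapsto\lambda(|z\cdot\omega|>1-\delta/2)$ is positive and lower semicontinuous on $\{h=1\}$, so it has a lower bound $c_\delta>0$. Hence, uniformly in $\xi$,
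\begin{equation}\label{eq:conc}
\nu_{k,\xi}(E\setminus G_\delta)\le\frac{\lambda(E)}{c_\delta}\Big(\frac{1-\delta}{1-\delta/2}\Big)^k\to0 .
\end{equation}
On $G_{1/2}$ we have $|z\cdot\xi|/k\ge1/10$, so $\Re Q(z\cdot\xi/k)\ge1/101$. With Lemma \ref{lem:rem}, this proves \eqref{eq:pos}.

The direction of $\xi+\eta$ differs from $\omega$ by $O(1/k)$. By \eqref{eq:conc} with $\delta/2$, the measure $\nu_{k,\xi+\eta}$ also gives mass $1-o(1)$ to $G_\delta$. On $G_\delta$,
\[
\log\frac{d\nu_{k,\xi+\eta}}{d\nu_{k,\xi}}(z)=\mathrm{const}+\frac{k}{h(\xi)}\;\eta\cdot\frac{z}{z\cdot\omega}+O(1/k).
\]
By compactness, the set $\{z/(z\cdot\omega):z\in G_\delta\}$ has diameter at most $\ell_\delta$, uniformly in $\omega$, where $\ell_\delta\to\ell$ as $\delta\to0$. The logarithm therefore oscillates by at most $5N\ell_\delta+o(1)$ on $G_\delta$. It follows that $\nu_{k,\xi+\eta}-\nu_{k,\xi}$ has norm at most $e^{5N\ell_\delta}-1+o(1)$. The factors $Q_k$ are bounded by $2$ and differ by $o(1)$ uniformly. Letting $\delta\to0$ gives \eqref{eq:slow}.
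\end{proof}

\subsection{Convergence of the expansion}
A solution of \eqref{eq:pide} or \eqref{eq:trunc} means a mild solution in $C([0,T];L^2)$ with $\sup_t\sqrt t\,\|\sigma^\top\nabla u(t)\|<\infty$.

\begin{theorem}[Convergence]\label{thm:conv}
Assume \textnormal{(A1)--(A3)} and \textnormal{(A5)}, let $\beta(x,z)=z$, and suppose that one of the following holds:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $K$ is strictly convex;
\item the intensity is $a(\varepsilon x,z)$, with $0\le\varepsilon\le\varepsilon_0$ for a suitable $\varepsilon_0(a,\lambda)>0$.
\end{enumerate}
Then there are $k_0$ and $C$ such that, for $k\ge k_0$ and $g\in L^2$, equations \eqref{eq:pide} and \eqref{eq:trunc} have unique solutions, and
\begin{equation}\label{eq:error}
\sup_{t\le T}\|u_k(t)-u(t)\|\le C\Big(\|(1-P_k)g\|+\big\|\sqrt t\,(1-P_k)F\big\|_{L^3(0,T;L^2)}+\epsilon_k\sup_{t\le T}\|u(t)\|\Big),
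\end{equation}
where $F=Ju+f(t,x,u,\sigma^\top\nabla u)$. The right-hand side tends to zero. Moreover $S_k(t)^*g\to(e^{t(A+J)})^*g$ uniformly on $[0,T]$.
\end{theorem}

\begin{proof}
There are four steps. We factor the remainder, show that its bounded factor is accretive, deduce stability uniformly in $k$, and estimate the error.

\textbf{Step 1:} Multiply $a$ by a smooth cutoff in $z$ that is supported in $U$ and equals one on $E$, and expand the product in a Fourier series on a large cube. By (A3), on $\R^d\times E$,
\[
a(x,z)=\sum_m a_m(x)\psi_m(z),\qquad|\psi_m|=1,\qquad\sum_m\|a_m\|_\infty<\infty,
\]
and each $a_m$ is uniformly continuous. In case (ii) we replace $a_m(x)$ by $a_m(\varepsilon x)$. Put $b_{k,m}(\xi)=\int\psi_m\,d\Pi_{k,\xi}$, so that $|b_{k,m}|\le2$. Since $T_k=\int a(x,z)R_k(z\cdot D)\lambda(dz)$, we obtain on $H^k$
\begin{equation}\label{eq:factor}
T_k=B_k\,\rho_k(D),\qquad B_k=\sum_m a_m(x)\,b_{k,m}(D),\qquad\|B_k\|\le C .
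\end{equation}

\textbf{Step 2:} We show that, for large $k$,
\begin{equation}\label{eq:garding}
\Re\langle B_kv,v\rangle\ge\frac{a_0}{400}\|v\|^2\qquad\text{whenever }P_kv=0 .
\end{equation}
Fix a smooth real even function $\chi$, supported in the unit ball, with $\int\chi^2=1$. For $N>0$ let $v_\xi=N^{-d/2}\chi((D-\xi)/N)v$. Plancherel's theorem in the variable $\xi$ gives, for bounded $\phi$ and $v,w\in L^2$,
\begin{equation}\label{eq:packet}
\int\langle\phi\,w_\xi,v_\xi\rangle\,d\xi=\langle(\phi*\kappa_N)w,v\rangle .
\end{equation}
Here $\kappa_N(x)=N^d\kappa(Nx)$, and $\kappa$ is the probability density proportional to $|\hat\chi|^2$. In particular $\int\|v_\xi\|^2d\xi=\|v\|^2$.

If $P_kv=0$ and $k$ is large, then $v_\xi=0$ unless $h(\xi)\ge k/5$. For such $\xi$,
\[
\|(b_{k,m}(D)-b_{k,m}(\xi))v_\xi\|\le\Delta_k(N)\|v_\xi\| .
\]
Apply \eqref{eq:packet} with $\phi=a_m$ and $w=b_{k,m}(D)v$, and sum over $m$. This yields
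\[
\Big|\langle B_kv,v\rangle-\iint\Big(\int_Ea(x,z)\Pi_{k,\xi}(dz)\Big)|v_\xi(x)|^2dx\,d\xi\Big|\le\Theta\|v\|^2,
\]
where
\[
\Theta=2\sum_m\|a_m-a_m*\kappa_N\|_\infty+\Delta_k(N)\sum_m\|a_m\|_\infty .
\]
By \eqref{eq:pos}, it suffices to make $\Theta\le a_0/400$.

In case (i), the first sum tends to zero as $N\to\infty$, by dominated convergence. We fix a large $N$. Since $\ell=0$, \eqref{eq:slow} then gives $\Delta_k(N)\to0$. In case (ii), we first fix $N$ so small that, by \eqref{eq:slow}, the second term is at most $a_0/800$ for large $k$. For this $N$ the first sum tends to zero as $\varepsilon\to0$. This proves \eqref{eq:garding}.

\textbf{Step 3:} Let $\Re\mu\ge1$, $w\in H^k$ and $G=(\mu-A+T_k)w$. We test this equation against $v=(1-P_k)\rho_k(D)w$. By Plancherel's theorem, $\Re\langle(\mu-A)w,v\rangle\ge0$. Therefore \eqref{eq:low}, \eqref{eq:factor} and \eqref{eq:garding} give
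\[
\frac{a_0}{400}\|v\|^2\le\big(\|G\|+C\epsilon_k\|w\|\big)\|v\| .
\]
Thus $\|\rho_k(D)w\|\le C\|G\|+C\epsilon_k\|w\|$. The same bound holds for $(\mu-A)w=G-T_kw$. As $A$ is self-adjoint and non-positive, $|\mu|\|w\|+\|Aw\|\le2\|(\mu-A)w\|$. For large $k$ the term $\epsilon_k\|w\|$ is absorbed, so
\begin{equation}\label{eq:res}
|\mu|\|w\|+\|Aw\|+\|\rho_k(D)w\|\le C\|(\mu-A+T_k)w\| .
\end{equation}
This argument applies uniformly with $(1-s)+sB_k$, $0\le s\le1$, in place of $B_k$. For fixed $k$ the left-hand side controls the $H^k$ norm, and at $s=0$ the operator is an invertible Fourier multiplier. By the method of continuity, $\mu-A+T_k:H^k\to L^2$ is invertible.

Now $L_k=A-T_k+J$ and $J$ is bounded. Hence there is $\mu_0$, independent of $k$, such that for $\Re\mu\ge\mu_0$ the operator $\mu-L_k$ is invertible and also satisfies \eqref{eq:res}. Lemma \ref{lem:semi} gives $\|S_k(t)\|+t\|AS_k(t)\|\le C$. Since $\|\sigma^\top\nabla w\|^2=-2\langle Aw,w\rangle$,
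\begin{equation}\label{eq:stable}
\|S_k(t)\|+\sqrt t\,\|\sigma^\top\nabla S_k(t)\|\le C,\qquad0<t\le T .
\end{equation}

\textbf{Step 4:} Write $[w]_t=\|w(t)\|+\sqrt t\,\|\sigma^\top\nabla w(t)\|$. Let $S(t)$ be $S_k(t)$ or $e^{tA}$, and let $w(t)=S(t)w_0+\int_0^tS(t-s)G(s)ds$. By \eqref{eq:stable} and $\sqrt t\le\sqrt s+\sqrt{t-s}$,
\begin{equation}\label{eq:duhamel}
[w]_t\le C\|w_0\|+C\int_0^t\big(s^{-1/2}+(t-s)^{-1/2}\big)\sqrt s\,\|G(s)\|\,ds .
\end{equation}
The integral is at most $C\|\sqrt s\,G\|_{L^3(0,T;L^2)}$. For $\alpha>0$ it is also at most $C\alpha^{-1/2}e^{\alpha t}\sup_se^{-\alpha s}\sqrt s\,\|G(s)\|$. For a large $\alpha$ independent of $k$, both equations are therefore uniquely solvable by contraction in the norm $\sup_te^{-\alpha t}[w]_t$.

Let $\tau_k$ be the expression in parentheses in \eqref{eq:error}. Since $P_k$ commutes with $A$, \eqref{eq:duhamel} gives $[(1-P_k)u]_t\le C\tau_k$. Abbreviate the driver by $f[u]$. The difference $w=u_k-P_ku$ has initial value $(1-P_k)g$ and solves
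\[
\partial_tw=L_kw+\big(f[u_k]-f[u]\big)+(1-P_k)F-J(1-P_k)u-T_kP_ku .
\]
Here $\sqrt t\,\|f[u_k]-f[u]\|\le C[w]_t+C\tau_k$ and $\|T_kP_ku\|\le C\epsilon_k\|u\|$. Using \eqref{eq:duhamel} with large $\alpha$, we get $[w]_t\le C\tau_k$, and \eqref{eq:error} follows. Since $\sqrt t\,\|F(t)\|$ is bounded, $\tau_k\to0$ by dominated convergence.

For the adjoints, put $L=A+J$ and use
\[
(\mu-L_k)^{-1}-(\mu-L)^{-1}=-(\mu-L)^{-1}T_k(\mu-L_k)^{-1}.
\]
For $\phi\in L^2$, \eqref{eq:low}, \eqref{eq:factor} and \eqref{eq:res} give
\[
\sup_{\|G\|\le1}\big|\langle T_k(\mu-L_k)^{-1}G,\phi\rangle\big|\le C\epsilon_k\|\phi\|+C\sum_m\|(1-P_k)(\overline{a_m}\phi)\|\to0 .
\]
So the adjoint resolvents converge strongly, and Lemma \ref{lem:semi} completes the proof.
\end{proof}

\begin{remark}\label{rem:rate}
If $g$ and $F(t)$ are bounded in $H^s$, then \eqref{eq:error} is $O(k^{-s})$. In particular, if $f=0$ and $a$ has bounded $x$-derivatives of all orders, the error is at most $Ck^{-s}\|g\|_{H^s}$ for every $s\ge0$.
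\end{remark}

\subsection{Divergence of the expansion}
Both divergence results come from approximate eigenfunctions with large positive eigenvalues.

\begin{lemma}\label{lem:quasi}
Let $w\in H^k$, $\mu>0$ and $r=(L_k-\mu)w$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\|S_k(t)\|\le C_0$ on $[0,T]$, then $\|w\|\le C_0e^{-\mu T}\|w\|+C_0\|r\|/\mu$.
\item If $\|S_k(\cdot)g\|_{L^2(0,T;L^2)}\le C_0\|g\|$ for all $g$, then
\[
\|w\|\le C_0\sqrt{2/T}\,e^{-\mu T/2}\|w\|+C_0\|r\|/\sqrt{2\mu}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w=e^{-\mu t}S_k(t)w-\int_0^te^{-\mu s}S_k(s)r\,ds$. For (a), take $t=T$. For (b), take the $t\in[T/2,T]$ that minimizes $\|S_k(t)w\|$ and use the Cauchy--Schwarz inequality.
\end{proof}

The first obstruction is a jump range that changes in the direction of the longest jump.

\begin{theorem}[State-dependent range]\label{thm:amp}
Assume \textnormal{(A1)--(A4)} and put $H(x,\xi)=\max_{z\in E}|\beta(x,z)\cdot\xi|$. Suppose that $H$ is differentiable at a point $(x_0,\omega)$ with $\omega\ne0$, and that $\nabla_xH\cdot\nabla_\xi H\neq0$ there. Then $\sup_{t\le T}\|S_k(t)\|\to\infty$.
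\end{theorem}

\begin{proof}
Let $p=\nabla_x\log H$ and $q=\nabla_\xi\log H$ at $(x_0,\omega)$. Rescaling $\omega$ fixes $p$ and rescales $q$, so we may assume that $\vartheta:=p\cdot q=\pm2\pi$. We examine $J_k$ at frequency $k^2\omega$ and on the spatial scale $1/k$.

\textbf{Step 1:} Put $Y(z)=\beta(x_0,z)\cdot\omega$ and $\lambda_0=a(x_0,\cdot)\lambda$. Let
\[
h_k=\|Y\|_{L^k(\lambda_0)}\to H(x_0,\omega)>0,\qquad M_k=(k^2h_k)^k/k!\ge(kh_k)^k .
\]
For $y\in\R^d$ and $\eta\in\mathbb C^d$, set $Y_k(z)=\beta(x_0+y/k,z)\cdot(\omega+\eta/k)$. The symbol of $J_k/M_k$ at the point $(x_0+y/k,\,k^2\omega+k\eta)$ is
\[
s_k(y,\eta)=\frac1{M_k}\sum_{j=1}^k\frac{(ik^2)^j}{j!}\int_EY_k^j\,a(x_0+y/k,z)\,\lambda(dz).
\]
We have $|Y_k-Y|\le C(|y|+|\eta|)/k$. By the H\"older and Minkowski inequalities, the $j$th integral is at most $Ch_k^je^{C_1(|y|+|\eta|)}$ in modulus. So the $j$th term of $s_k$ is at most $C(kh_k)^{j-k}e^{C_1(|y|+|\eta|)}$. The terms with $j<k$ thus sum to $O(1/k)$ for fixed $(y,\eta)$, and for large $k$,
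\begin{equation}\label{eq:dom}
|s_k(y,\eta)|\le Ce^{C_1(|y|+|\eta|)}.
\end{equation}

The term $j=k$ equals $-\int(Y_k/h_k)^ka(x_0+y/k,z)\lambda(dz)$. The contribution from outside any neighbourhood of the maximizers of $|Y|$ tends to zero, and the probability measures $(Y/h_k)^k\lambda_0$ concentrate on that neighbourhood. Near the maximizers, uniformly in $z$,
\[
(Y_k/Y)^k\to\exp\big(y\cdot\nabla_x(\beta\cdot\omega)/Y+\eta\cdot\beta/Y\big),
\]
with $\beta$ and its derivative evaluated at $x_0$. If $z$ is a maximizer, the function $|\beta(x,z)\cdot\xi|$ touches $H$ from below at $(x_0,\omega)$. Their gradients agree, so the exponent equals $p\cdot y+q\cdot\eta$. Hence
\begin{equation}\label{eq:lim}
s_k(y,\eta)\to-e^{p\cdot y+q\cdot\eta}.
\end{equation}

\textbf{Step 2:} For $\delta>0$ define
\[
v(y)=\exp\Big(-\frac{i(p\cdot y)^2}{2\vartheta}-\delta\,y\cdot y\Big),\qquad w_k(x)=k^{d/2}e^{ik^2\omega\cdot x}v(k(x-x_0)).
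\]
Then $J_kw_k/M_k$ has the same form as $w_k$, with $v$ replaced by
\[
V_k(y)=(2\pi)^{-d}\int_{\R^d} e^{iy\cdot\eta}s_k(y,\eta)\hat v(\eta)\,d\eta .
\]
The function $\hat v$ is a complex Gaussian and $s_k$ is a polynomial in $\eta$. Shifting $\eta$ by $i(C_1+1)y/|y|$ and using \eqref{eq:dom}, we find $|V_k(y)|\le C_\delta e^{-|y|}$. By \eqref{eq:lim} and dominated convergence, $V_k$ converges in $L^2$ to
\[
-e^{p\cdot y}v(y-iq)=-e^{i\vartheta/2}\,v(y)\,e^{2i\delta q\cdot y+\delta|q|^2}=v(y)\,e^{2i\delta q\cdot y+\delta|q|^2}.
\]
For $\delta\le1$ this differs from $v$ by at most $C\sqrt\delta\,\|v\|$ in norm. Also $\|Aw_k\|=O(k^4)=o(M_k)$. Thus
\[
\limsup_{k\to\infty}\frac{\|(L_k-M_k)w_k\|}{M_k\|w_k\|}\le C\sqrt\delta .
\]
Since $\delta$ is arbitrary, Lemma \ref{lem:quasi}(a) excludes a uniform bound along any subsequence.
\end{proof}

The second obstruction is a flat piece of the boundary of $K$.

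\begin{theorem}[Flat faces]\label{thm:flat}
Assume \textnormal{(A1)}, let $\beta(x,z)=z$, and let $\lambda$ be Lebesgue measure on a convex body $K=-K$ that is not strictly convex. There is a real-analytic intensity satisfying \textnormal{(A3)} for which $\sup_k\sup_{t\le T}\|S_k(t)\|=\infty$. If $\sigma=0$, then for some $g\in L^2$ the sequence $S_k(\cdot)g$ is unbounded even in $L^2(0,T;L^2)$.
\end{theorem}

\begin{proof}
We compute a limit of $T_k$, choose the intensity so that this limit has a negative eigenvalue, and localize the eigenfunction.

\textbf{Step 1:} Choose $\omega$ with $h(\omega)=1$ whose face $\Gamma=\{z\in K:z\cdot\omega=1\}$ contains a segment, of length $l>0$ and unit direction $\zeta$. Let $\nu_k$ be the probability measure on $K\cap\{z\cdot\omega>0\}$ proportional to $(z\cdot\omega)^kdz$. It is a mixture of the uniform laws on the caps $K\cap\{z\cdot\omega\ge s\}$, $0<s<1$.

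Each cap is convex and has width at least $l$ in the direction $\zeta$. It contains the cones joining any section orthogonal to $\zeta$ to its two extreme points in that direction. Its volume is therefore at least $l/d$ times the area of that section. So $\zeta\cdot z$ has density at most $d/l$ under $\nu_k$. We pass to a subsequence along which $\nu_k\to\nu$ weakly. Then $\nu$ is carried by $\Gamma$, and $\zeta\cdot z$ has a bounded density under $\nu$.

Let $M_k>0$ be any sequence with $M_k^{1/k}\to1$, and define $r_k>0$ by $\rho_k(r_k\omega)=M_k$. Stirling's formula gives $k/r_k\to e$. The symbol of $T_k$ is $t_k(x,\xi)=\int_Ka(x,z)R_k(z\cdot\xi)dz$. Suppose that $a$ is even in $z$, so that only $\Re Q_k$ contributes. The region $|z\cdot\omega|\le1/2$ is exponentially negligible, and elsewhere
\[
\Big(1+\frac{z\cdot\eta}{r_k\,z\cdot\omega}\Big)^k\to\exp\Big(e\,\frac{z\cdot\eta}{z\cdot\omega}\Big)
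\]
uniformly. Put $\xi_{k,n}=r_k\omega+n\zeta$ and $c(z)=e\,(\zeta\cdot z)(\omega\cdot z)$. By Lemma \ref{lem:rem}, for each $n\in\mathbb Z$ and uniformly in $x$,
\begin{equation}\label{eq:flatlim}
\frac{t_k(x,\xi_{k,n})}{M_k}\to c_*\int a(x,z)\,e^{nc(z)}\nu(dz),\qquad c_*=\Re Q(1/e)>0 .
\end{equation}
Lemma \ref{lem:rem} and Minkowski's inequality also give
\begin{equation}\label{eq:flatdom}
\int_K\sup_{|\eta|\le1}\big(|R_k|+|R_k'|\big)\big(z\cdot(\xi_{k,n}+\eta)\big)\,dz\le CM_ke^{C|n|}.
\end{equation}

\textbf{Step 2:} Let $W(y)=\exp\big(N(e^{iy}+ie^{-iy})\big)=\sum_nW_ne^{iny}$. This function is entire and has no zeros, and the $W_n$ decay faster than any exponential. For real $y$ and $c$, the argument of $W(y-ic)/W(y)$ is $N\Psi(y,c)$, where
\[
\Psi(y,c)=(e^c-1)\sin y+(e^{-c}-1)\cos y .
\]
The derivatives $\partial_c\Psi$ and $\partial_c^2\Psi$ have no common zero, and $c(z)$ has a density under $\nu$. Approximating that density by step functions and using van der Corput's lemma, we see that
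\[
\alpha_j(y)=\int e^{ijN\Psi(y,c(z))}\nu(dz),\qquad j=1,2,
\]
tend to zero uniformly in $y$ as $N\to\infty$. Fix $N$ with $|\alpha_1|,|\alpha_2|\le1/10$. The equation $\theta+\alpha_2\bar\theta=-\frac12-2\alpha_1$ has a unique solution $\theta(y)$. It is real-analytic and periodic, and $|\theta|\le7/9$. With $y=\zeta\cdot x$, define
\[
a(x,z)=\frac{|W(y)|}{|W(y-ic(z))|}\Big(1+\Re\big(\bar\theta(y)\,e^{iN\Psi(y,c(z))}\big)\Big).
\]
This intensity is real-analytic, is even in $z$, and satisfies (A3). By construction,
\begin{equation}\label{eq:eig}
\int a(x,z)W(y-ic(z))\,\nu(dz)=W(y)\big(\alpha_1+\tfrac12\theta+\tfrac12\alpha_2\bar\theta\big)=-\tfrac14W(y).
\end{equation}

\textbf{Step 3:} Take $\phi_k$ with $\|\phi_k\|=1$ and $\hat\phi_k$ supported in $\{|\eta|\le1/k\}$. Put
\[
w_k(x)=e^{ir_k\omega\cdot x}W(\zeta\cdot x)\phi_k(x)=\sum_nW_ne^{i\xi_{k,n}\cdot x}\phi_k(x).
\]
The norms $\|w_k\|$ are bounded above and away from zero. By the mean value theorem and \eqref{eq:flatdom},
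\[
\big\|\big(T_k-t_k(\cdot,\xi_{k,n})\big)\big(e^{i\xi_{k,n}\cdot x}\phi_k\big)\big\|\le CM_ke^{C|n|}/k .
\]
We sum over $n$ and use \eqref{eq:flatlim}--\eqref{eq:eig}. With $\mu_k=c_*M_k/4$, this gives $\|(T_k+\mu_k)w_k\|=o(\mu_k)$. Hence
\[
\|(L_k-\mu_k)w_k\|\le\|Aw_k\|+\|J\|\|w_k\|+o(\mu_k).
\]
Take $M_k=k^3$. Since $\|Aw_k\|=O(k^2)$, Lemma \ref{lem:quasi}(a) proves the first claim. If $\sigma=0$, take instead $M_k$ equal to an arbitrarily large constant; the intensity is unchanged. Lemma \ref{lem:quasi}(b) then excludes a uniform bound in $L^2(0,T;L^2)$, and the Banach--Steinhaus theorem supplies $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A constant $\gamma$ is removed by rescaling $z$. So (c) implies (a), (b) and the final assertion, by Theorem \ref{thm:conv}.

Conversely, either (a) or (b) makes $\|S_k(t)\|=\|S_k(t)^*\|$ uniformly bounded, by the Banach--Steinhaus theorem. Here $H(x,\xi)=\gamma(x)h(\xi)$. Suppose that $\nabla\gamma(x_0)\ne0$. The norm $h$ is differentiable almost everywhere and is not invariant under translation along $\nabla\gamma(x_0)$. Hence $\nabla\gamma(x_0)\cdot\nabla h(\omega)\ne0$ for some $\omega$, which contradicts Theorem \ref{thm:amp}. Thus $\gamma$ is constant, and Theorem \ref{thm:flat} shows that $K$ is strictly convex.
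\end{proof}

\subsection{A stabilized expansion}\label{sec:stab}
We now consider PIDEs of the general form used in \cite{YW},
\begin{equation}\label{eq:gen}
\partial_tu=Au+Ju+f(t,x,u,\sigma^\top\nabla u,Ju),\qquad A=\tfrac12\mathrm{Tr}(\sigma\sigma^\top\nabla^2)+b\cdot\nabla,
\end{equation}
with the compensator absorbed into $b$. All coefficients may depend measurably on $(t,x)$. We assume that $\sigma\in L^\infty_tW^{2,\infty}_x$, $b\in L^\infty_tW^{1,\infty}_x$, $\lambda$ is finite, $a$ is bounded, $|\beta|\le R$, $f$ satisfies (A5), and
\begin{equation}\label{eq:comp}
\|\phi(\cdot+s\beta(t,\cdot,z))\|\le C\|\phi\|\qquad(0\le s\le1).
\end{equation}
Condition \eqref{eq:comp} holds, for example, if $\sup|\nabla_x\beta|<1$.

Plain truncation can now be ill-posed, as the driver $f=-2Ju$ shows. Following the idea of super-viscosity \cite{Tadmor}, we solve instead, for any integer $k\ge2$,
\begin{equation}\label{eq:visc}
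\partial_tv=Av+J_kv+f(t,x,v,\sigma^\top\nabla v,J_kv)-\Big(\frac{R^{k+1}}{(k+1)!}\Big)^2(-\Delta)^{k+1}v .
\end{equation}

\begin{theorem}[Stabilized expansion]\label{thm:visc}
Let $u\in\mathcal W=L^2(0,T;H^2)\cap H^1(0,T;L^2)$ solve \eqref{eq:gen}, and let $\tilde P_k$ be the Fourier projection onto $\{R|\xi|\le k/4\}$. Then \eqref{eq:visc} has a unique solution $v_k\in C([0,T];L^2)\cap L^2(0,T;H^{k+1})$ with $v_k(0)=u(0)$, and
\[
\sup_{t\le T}\|v_k(t)-u(t)\|\le C\big(\|(1-\tilde P_k)u\|_{\mathcal W}+(e/4)^k\|u\|_{\mathcal W}\big)\to0 .
\]
\end{theorem}

\begin{proof}
Put $\Lambda_k=(R|D|)^{k+1}/(k+1)!$, so that the added term is $-\Lambda_k^2v$. The other terms are Lipschitz maps from $H^k$ to $L^2$. Existence and uniqueness therefore follow by contraction.

The Hilbert--Schmidt norm of $\nabla^{k+1}w$ has the same $L^2$ norm as $|D|^{k+1}w$. Taylor's formula with integral remainder and \eqref{eq:comp} thus give $\|T_kw\|\le C\|\Lambda_kw\|$, and so $\|J_kw\|\le C\|w\|+C\|\Lambda_kw\|$. Also $\|\Lambda_k\tilde P_k\|\le(e/4)^k$. Since
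\[
J_k\tilde P_ku-Ju=-J(1-\tilde P_k)u-T_k\tilde P_ku,
\]
the function $\tilde P_ku$ satisfies \eqref{eq:visc} up to a residual $r$ whose norm in $L^2(0,T;L^2)$ obeys the asserted bound. For $w=v_k-\tilde P_ku$, integration by parts gives
\[
\tfrac12\tfrac d{dt}\|w\|^2+\tfrac12\|\sigma^\top\nabla w\|^2+\|\Lambda_kw\|^2\le C\|w\|\big(\|w\|+\|\sigma^\top\nabla w\|+\|\Lambda_kw\|+\|r\|\big).
\]
Young's inequality, Gronwall's lemma and the embedding $\mathcal W\subset C([0,T];L^2)$ finish the proof.
\end{proof}

\section{Examples}\label{sec:examples}

The examples in this section are exact calculations or direct consequences of Section \ref{sec:analysis}.

\subsection{The first-order expansion}\label{ex:first}
In the setting of \cite{YW}, take $d=1$, $\sigma=f=0$, $\lambda=\delta_1$, $\beta=b=1$ and $X_0=0$. Then $X$ is a Poisson process. For the terminal condition $g(x)=x-\sin(2\pi x)/(2\pi)$, the solution is $g(x)+T-t$. The FBSJNN residual of the time-independent function $g$ is
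\[
g(X_{n+1})-g(X_n)-(X_{n+1}-X_n)\big(g(X_n+1)-g(X_n)\big)+g'(X_n)\Delta t .
\]
It vanishes, because $g(x)=x$ and $g'(x)=0$ at the integers. So $g$ has zero loss for every time step, while its error at $t=0$ is $T$. The Taylor remainder therefore cannot be omitted from a consistency estimate for that scheme.

\subsection{Birth--death processes, reaction networks and Gaussian jumps}
In dimension one, $K$ is an interval and $\ell=0$. Theorem \ref{thm:conv}(i) covers all birth and death rates on $\R$ that are uniformly continuous and lie between positive constants. In higher dimensions, finitely many jump vectors generate a polytope. The rates $a(\varepsilon x,z)$ of case (ii) are van Kampen's scaling \cite{vK} with system size $1/\varepsilon$. For such rates, again between positive constants, the expansion converges at each fixed, sufficiently large system size.

Some unbounded jumps are covered too. Let $\beta=z$, let $\lambda$ be finite, symmetric and non-degenerate with all exponential moments, and let $a=a(x)$ lie between positive constants. Centred Gaussian jumps are an example. Then $T_k=a(x)\tilde\rho_k(D)$, where $\tilde\rho_k(\xi)=\int\Re R_k(z\cdot\xi)\lambda(dz)$ is non-negative and tends to zero locally uniformly. Steps 3 and 4 of Theorem \ref{thm:conv} apply with $B_k=a$ and with projections onto slowly growing balls. The expansion converges, and in this case the stability constant does not depend on $d$.

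\subsection{Proportional jumps}\label{ex:merton}
Let $\beta(x,z)=xz$ on $x>0$, with $a=1$ and $\sigma=f=0$. Let $\lambda\neq\delta_0$ be a probability measure on $(-1,\infty)$ with finite moments $m_j$. Up to a change of time scale, this includes the log-normal jumps of \cite[Section 4.1]{YW}, where the solution tested is affine and has no Taylor remainder.

On $L^2(dx/x)$ the operator $J$ is bounded, and $J_k$ multiplies $x^{i\xi}$ by $p_k(\xi)=\sum_{j=1}^km_j\binom{i\xi}j$. Let $\xi\in I_k=[k^2/7,k^2/6]$ and $c=\sqrt{m_2}$. Then
\[
|m_j|\le m_kc^{j-k},\qquad\Big|\binom{i\xi}j\Big|\le(k/\xi)^{k-j}\Big|\binom{i\xi}k\Big| ,
\]
and so
\[
p_k(\xi)=-\frac{m_k\xi^k}{k!}\,\big(1+O(1/k)\big)\prod_{j<k}\Big(1+\frac{ij}\xi\Big).
\]
The product has modulus at least one and argument $k^2/(2\xi)+O(1/k)$, where $k^2/(2\xi)\in[3,3.5]$. Hence $\Re p_k\ge\frac12(ck/7)^k$ on $I_k$ for large $k$.

Let $g\in L^2(dx/x)$ be non-zero with compact support in $(0,\infty)$, and let $\hat g$ be its Fourier transform in $\log x$. By the Paley--Wiener theorem, $\int|\log|\hat g||\,(1+\xi^2)^{-1}d\xi<\infty$. Jensen's inequality then gives $\|\hat g\|_{L^2(I_k)}\ge e^{-Ck^2}$. For every fixed $t>0$, therefore,
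\[
\|u_k(t)\|_{L^2(dx/x)}\ge\exp\Big(\tfrac t2(ck/7)^k-Ck^2\Big)\to\infty .
\]
This holds however small the jumps are, and also for smooth $g$.

\subsection{Sharpness of the rate}\label{ex:rate}
Let $Ju=u(\cdot+1)-u$ on $\R$, and let $p(D)$ be any constant-coefficient operator of order $k$. The polynomial $\Re p+1$ cannot have the sign of $\cos\xi$ at all of the $k+2$ points $0,\pi,\dots,(k+1)\pi$. At one of them, the symbols of $e^{Tp(D)}$ and $e^{TJ}$ differ by at least $e^{-T}-e^{-2T}$. The error from $H^s$ to $L^2$ is therefore at least $c\,k^{-s}$. No such operator improves on the rate in Remark \ref{rem:rate}.

\section{Concluding remarks}

Taylor expansion can replace the non-local integral even for rough data and large jumps, provided that the order tends to infinity. Its success is governed by the longest jumps. Their intensity may depend on the state when their convex hull is strictly convex, but their amplitude may not. For bounded jumps satisfying \eqref{eq:comp}, a single super-viscosity term removes both obstructions.

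These results concern the equations that a Taylor-based solver targets. They do not address network training, and the constants in Theorem \ref{thm:conv} may depend on the dimension. Two questions remain open. One is whether Theorem \ref{thm:conv} holds for a variable diffusion matrix without stabilization. The other is whether the divergence in Theorem \ref{thm:amp}, proved here for the supremum over time, always occurs at fixed positive times, as it does in Section \ref{ex:merton}.

\end{document}
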